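# A 1.627-approximation for the One-Warehouse Multi-Retailer problem with subadditive retailer costs and fixed warehouse ordering costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayon, Massonnet, Rapine and Stauffer gave 2-approximation algorithms for the deterministic One-Warehouse Multi-Retailer (OWMR) problem under a wide range of cost structures, optimizing over first-come first-served policies. We lower the guarantee to 1.627 when the warehouse pays a fixed, possibly time-varying, cost per order and each retailer has a stationary, non-decreasing, subadditive procurement cost. Holding costs may depend on shelf age, subject to a monotonicity condition. Alternatively, they may be arbitrary non-decreasing functions of the stock at the retailers, and linear or stationary concave at the warehouse. With linear holding costs, the same guarantee holds under constant order capacities at retailers that have fixed ordering costs and store at no lower cost than the warehouse. If the warehouse also pays per truck, and its fixed cost is at least the cost of a truck, we obtain 1.79 for shelf age holding costs. The algorithms are deterministic and run in polynomial time, with a very large exponent.

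*Key words:* approximation algorithms, lot-sizing, one-warehouse multi-retailer problem, joint replenishment, truckload costs

---

## 1. Introduction

In the OWMR problem, a warehouse buys from an outside supplier and ships to $N$ retailers, whose demands over $T$ periods are known. Every demand must be met on time, and the total of procurement and holding costs is to be minimized. When the warehouse keeps no stock, one obtains the *Joint Replenishment Problem* (JRP). This paper studies the approximability of the OWMR problem when a retailer's procurement cost depends on the size of its order, when holding costs are non-linear, or when orders are capacitated.

**Literature Review.** Both problems are NP-hard (Arkin et al. 1989). The JRP with deadlines is APX-hard (Nonner and Souza 2009), which rules out an approximation scheme for our model unless P = NP.

For fixed ordering costs, Levi et al. (2006) gave a 2-approximation for the JRP, and Levi et al. (2008) a 1.8-approximation for the OWMR problem. Bienkowski et al. (2014) reached 1.791 for the JRP. The recent overview in Levi et al. (2026) lists no later improvement. For the special case of deadlines, Bienkowski et al. (2013) obtained 1.574.

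The guarantees for richer costs are weaker. Magnanti and Stratila (2012) treat the JRP with concave item costs. The work closest to ours is Gayon et al. (2017), who solve one single-echelon problem per location and recombine the solutions. They obtain a guarantee of 2 for level dependent and shelf age holding costs, for subadditive procurement costs at the retailers, and for capacities at some retailers. Hu et al. (2020) extend this decomposition to concave batch costs. We know of no published guarantee below 2 for truckload costs or retailer capacities.

**Contributions of this work.** The table summarizes our results. As in Gayon et al. (2017), policies are first-come first-served and retailer procurement costs are stationary. The warehouse has fixed ordering costs in every row but the last.

| Setting | Previous | This paper |
|---|---|---|
| Fixed retailer costs, holding costs of Levi et al. (2008) | 1.8 (JRP: 1.791) | 1.627 (Theorem 2) |
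| Subadditive retailer costs, metric shelf age holding costs | 2 | 1.627 (Theorem 2) |
| Subadditive retailer costs, level dependent holding costs that are linear or stationary concave at the warehouse | 2 | 1.627 (Theorems 2, 3) |
| Fixed retailer costs, linear holding costs, capacities at $W$-retailers | 2 | 1.627 (Theorem 5) |
| Second row, with truckload costs at the warehouse and a fixed cost at least the cost of a truck | 2 | 1.79 (Theorem 4) |

Theorems 2 and 3 do not need the usual partition of the retailers into $J$-retailers and $W$-retailers.

We do not improve the factor 2 in all the cases of Gayon et al. Their warehouse holding cost may be any non-decreasing subadditive function, and their warehouse procurement cost need only be within a factor 2 of an affine one. We do not cover these two classes in full. Our algorithm is also far slower than theirs.

We compute a list of *scenarios*. In a scenario, each retailer plans against its own private warehouse schedule. The private schedules are required to look alike, in distribution, on every time interval that contains few orders. We then cut the horizon into blocks and sample the warehouse orders independently in each block. The main new step is a procedure that lets each retailer pass from one scenario to another while using no shipment of any scenario too often. It needs neither zero-inventory ordering nor concavity.

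Several ingredients are borrowed:

- Time partitioning was applied to this problem by Federgruen and Tzur (1999).
- Locally consistent distributions are in the spirit of Sherali and Adams (1990). We compute them by the approachability argument of Blackwell (1956).
- Our dynamic program follows the lot-sizing schemes of van Hoesel and Wagelmans (2001) and Chubanov et al. (2006).
- Discarding a fraction of a fractional solution and scaling up the rest is the filtering idea of Lin and Vitter (1992).
- Levi et al. (2008) use a similar scaling, and also trade additional warehouse orders against retailer costs.
- Repairing a retailer's plan by an extra shipment at a warehouse order is the idea behind the uncrossing step of Gayon et al. (2017).

The model is given in §2, and the algorithm and its analysis in §3. We treat concave warehouse holding costs in §4, quantity-dependent warehouse procurement costs in §5, and capacities in §6.

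## 2. Model and notation

We omit the retailer index when a single retailer is considered. A retailer has integer demands $d_1,\dots,d_T$, and we set $D_t=d_1+\dots+d_t$ and $D_0=0$. Its units are numbered $1,\dots,D_T$. Unit $x$ is due in period $\tau(x)=\min\{t: D_t\ge x\}$. We write $(a,a']$ for the range of units $a+1,\dots,a'$.

**Policies.** A *schedule* is a set $W\subseteq\{1,\dots,T\}$ of warehouse ordering periods. A *shipment* takes a range $(a,a']$ from a warehouse order $r$ and delivers it in period $s$. It is valid for $W$ if $r\in W$ and $r\le s\le\tau(a+1)$. A shipment with $r=s$ is called *direct*.

A *plan* is a list of valid shipments whose ranges partition $(0,D_T]$ from left to right and whose delivery periods are non-decreasing. This is the first-come first-served rule. A *policy* consists of a schedule and one plan per retailer.

**Procurement costs.** The warehouse pays $\mathcal K(W)=\sum_{t\in W}K_t$, with $K_t\ge0$. A retailer pays $p(z)$ for a shipment of $z$ units. We assume:

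**(A1)** The function $p$ is non-decreasing and subadditive, and $p(0)=0$.

This covers fixed costs, concave costs, the Full Truck Load (FTL) cost $K+k\lceil z/B\rceil$, and every retailer cost allowed by (P1)–(P3) of Gayon et al. (2017). As there, $p$ does not vary with time.

**Holding costs.** Unit $x$ incurs a total holding cost $h_x(r,s)$ if it enters the warehouse in period $r$ and the retailer in period $s$. We assume:

**(A2)** $h_x(r,s)\ge 0$, and $h_x(t,\max\{t,s\})\le h_x(r,s)$ whenever $r\le s\le\tau(x)$ and $r\le t\le\tau(x)$.

In words, it never hurts to use a later warehouse order and to postpone the delivery only as much as this requires. Two standard structures satisfy (A2).

*Shelf age costs.* The metric costs of Gayon et al. (2017) include those of Levi et al. (2008). They are non-increasing in $r$, which gives (A2) for $t\le s$. Now let $t>s$.

- For a $W$-retailer, $h_x$ is also non-increasing in $s$. Hence $h_x(t,t)\le h_x(r,t)\le h_x(r,s)$.
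- For a $J$-retailer, $h_x$ is non-decreasing in $s$ and $h_x(r,r)$ is non-increasing in $r$. Hence $h_x(t,t)\le h_x(r,r)\le h_x(r,s)$.

*Level dependent costs.* Suppose that the retailer pays $f_t(z)$ for a stock $z$ at the end of period $t$, where $f_t$ is non-decreasing. We may assume $f_t(0)=0$, since a non-negative constant in the objective only improves a guarantee. Suppose that the warehouse pays $c_t\ge0$ per unit in stock. Set

$$
h_x(r,s)=\sum_{t=r}^{s-1}c_t+\sum_{t=s}^{\tau(x)-1}\bigl(f_t(x-D_t)-f_t(x-1-D_t)\bigr). \tag{1}
$$

The retailer's stock at the end of period $t$ is a range $(D_t,a]$, so the differences in (1) telescope to the true holding cost. All terms are non-negative, and (A2) follows.

We denote by $\mathcal C(\pi)$ the total cost of the shipments of a policy $\pi$, holding costs included. The goal is to minimize $\mathcal K(\pi)+\mathcal C(\pi)$. By (A2), each shipment may be drawn from the last warehouse order that precedes or coincides with it. By (A1), a retailer's shipments in the same period may then be merged.

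Costs are integers, and demands are given in binary. We assume that $p(z)$, and the sum of $h_x(r,s)$ over a range, can be evaluated in time polynomial in the input size.

## 3. The block sampling algorithm

The algorithm has rational parameters $q\in[0,1]$, $\theta\in[0,1)$ and $\kappa\ge0$. Let

$$
Q(u)=(1-q)(1-u)+q(1-u)^2=(1-u)(1-qu).
$$

**Definition 1.** The triple $(q,\theta,\kappa)$ is *admissible* if, for all $c\in[\theta,1]$,

$$
\int_\theta^c Q(u)\,du\le\kappa c \qquad\text{and}\qquad (c-\theta)(1-qc)\le\kappa. \tag{2}
$$

We fix an admissible triple and a large integer constant $L$, and we put

$$
\lambda=1+q,\qquad \rho=\frac{1+\kappa}{1-\theta},\qquad \eta=\frac1L,\qquad \mu=\frac1{1-\theta-2\eta},\qquad \Gamma=8L^2 .
$$

Let $V$ be the minimum of $\lambda\mathcal K(\pi)+\rho\,\mathcal C(\pi)$ over all policies. We shall build a policy of cost $(1+O(\eta))V$.

### 3.1. A relaxation by scenarios

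A *scenario* consists of schedules $W^0,W^1,\dots,W^N$ and, for each retailer $i$, a plan that is valid for $W^i$. Its *value* is $\lambda\mathcal K(W^0)$ plus $\rho$ times the cost of the plans. A policy corresponds to a scenario whose schedules all coincide.

The *pattern* of a schedule $W$ on an interval $J$ of periods is the set $W\cap J$ if this set has at most $\Gamma$ elements. Otherwise it is the symbol *crowded*. An interval has at most $\Pi=(T+1)^\Gamma+1$ patterns.

To a scenario we associate a vector $\Delta$, indexed by a retailer $i$, an interval $J$ and a pattern $\omega$:

$$
\Delta(i,J,\omega)=\mathbf 1[W^i\text{ has pattern }\omega\text{ on }J]-\mathbf 1[W^0\text{ has pattern }\omega\text{ on }J].
$$

We have $\|\Delta\|_2^2\le 2NT^2$, and $\Delta=0$ for a policy. Put $R=8N^3T^2\Pi L^2$, which is polynomial in $N$ and $T$.

**Lemma 1.** *Given an integer vector $v$ with entries in $[-R,R]$, one can find in polynomial time a scenario of value at most $(1+\eta)V$ with $\langle v,\Delta\rangle\le0$.*

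The proof is a dynamic program, given in Appendix A. For a list of scenarios, let $n^i(J,\omega)$ count those in which $W^i$ has pattern $\omega$ on $J$.

**Lemma 2.** *One can compute in polynomial time a list of $R$ scenarios, each of value at most $(1+\eta)V$, such that for every retailer $i$ and interval $J$,*

$$
\sum_\omega\bigl|n^i(J,\omega)-n^0(J,\omega)\bigr|\le\frac{\eta R}{2N}. \tag{3}
$$

*Proof.* Start with $v=0$. Repeat $R$ times: apply Lemma 1, add the scenario found to the list, and add its vector $\Delta$ to $v$. Since $\langle v,\Delta\rangle\le0$, each step increases $\|v\|_2^2$ by at most $2NT^2$. At the end, $v(i,J,\omega)=n^i(J,\omega)-n^0(J,\omega)$. By the Cauchy–Schwarz inequality, the left side of (3) is at most $\sqrt{2NT^2R\,\Pi}=\eta R/(2N)$. □

We index these scenarios by $\sigma\in\{1,\dots,R\}$. Let $\bar{\mathcal K}$ be the average of $\mathcal K(W^0)$ over the list, and $\bar{\mathcal C}$ the average total cost of the plans. Then

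$$
\lambda\bar{\mathcal K}+\rho\,\bar{\mathcal C}\le(1+\eta)V. \tag{4}
$$

### 3.2. The warehouse orders

Let $y_t$ be the fraction of scenarios with $t\in W^0$, so that $\bar{\mathcal K}=\sum_tK_ty_t$. Scan the periods from left to right, and close a group of consecutive periods as soon as its total $y$-mass reaches $L$. In each closed group, select a period with the smallest $K_t$.

Call the selected periods $t_1<\dots<t_m$, and set $t_0=1$ and $t_{m+1}=T+1$. The *blocks* are the intervals $J_j=[t_j,t_{j+1})$ for $0\le j\le m$. If $J_0$ is empty, it is skipped.

A block meets at most two groups, so its $y$-mass is at most $2L+2\le4L$. By Markov's inequality, $W^0$ is crowded on $J_j$ in at most $4LR/\Gamma=\eta R/2$ scenarios. For each pattern $\omega$ other than *crowded*, let

$$
n_j(\omega)=\min_{0\le i\le N}n^i(J_j,\omega),\qquad M_j=\sum_\omega n_j(\omega).
$$

Summing (3) over the retailers gives $M_j\ge(1-\eta)R$.

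In each block, independently, we draw one pattern with probability $1-q$ and two patterns with probability $q$. The draws are independent, and each yields $\omega$ with probability $n_j(\omega)/M_j$. The warehouse orders in $t_1,\dots,t_m$ and in all periods of the drawn patterns.

**Lemma 3.** *The expected ordering cost of the warehouse is at most $\bigl(\eta+\lambda/(1-\eta)\bigr)\bar{\mathcal K}$.*

*Proof.* Each $K_{t_j}$ is at most $1/L$ times the sum of $K_ty_t$ over its group. The selected periods thus cost at most $\eta\bar{\mathcal K}$. Since $n_j(\omega)\le n^0(J_j,\omega)$, one draw in block $j$ has expected cost at most $(R/M_j)\sum_{t\in J_j}K_ty_t$. The expected number of draws per block is $\lambda$. □

### 3.3. The retailer shipments

From here to Lemma 6 we fix one retailer.

**Aligning the scenarios with the blocks.** A shipment *belongs to block $j$* if its first unit is due in $J_j$. In every scenario, replace the pair $(r,s)$ of each shipment of block $j$ by $(\max\{r,t_j\},\max\{s,t_j\})$.

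By (A2), no cost increases, and delivery periods remain non-decreasing. Both periods of the shipment now lie in $J_j$. Its warehouse order is either in the retailer's private schedule or equal to $t_j$ with $j\ge1$.

We use the following notation.

- $Y_j=D_{t_j-1}$. The units due in block $j$ form the range $(Y_j,Y_{j+1}]$.
- $e_j(\sigma)$ is the number of units in the shipments of $\sigma$ that belong to blocks before $j$. Thus $e_j(\sigma)\ge Y_j$.
- $P_j(\sigma)$ is the procurement cost of the shipments of $\sigma$ in block $j$.
- $H_x(\sigma)$ is the holding cost of unit $x$ in $\sigma$.

Scenario $\sigma$ is *active* in block $j$ if it has a shipment in that block. This is equivalent to $e_j(\sigma)<Y_{j+1}$. Its shipments in the block cover $(e_j(\sigma),e_{j+1}(\sigma)]$. Assumptions (A1) and (A2) give, respectively,

$$
p(a'-a)\le P_j(\sigma)\quad\text{if } e_j(\sigma)\le a\le a'\le e_{j+1}(\sigma), \tag{5}
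$$

$$
h_x(t_j,t_j)\le H_x(\sigma)\quad\text{if } Y_j<x\le e_j(\sigma). \tag{6}
$$

**Samples and ranks.** Consider block $j$ and write $M=M_j$. For each pattern $\omega$ other than *crowded*, choose $n_j(\omega)$ scenarios in which the retailer's private schedule has pattern $\omega$ on $J_j$. These $M$ scenarios form a set $G$.

For each pattern drawn by the warehouse, the retailer picks uniformly a member of $G$ with that pattern, called a *sample*. The one or two samples are independent and uniform on $G$. Therefore:

- All samples miss a given set of $uM$ members of $G$ with probability $Q(u)$.
- The shipments of a sample in block $j$ are valid for the actual warehouse schedule.

Rank the members of $G$ from $1$ to $M$ by non-decreasing $e_j$. The active ones have ranks $1,\dots,A$ for some $A\ge0$. Let $\ell_0=\lceil\theta M\rceil$. An active scenario is *forbidden* if it lies outside $G$ or has rank at most $\ell_0$. Inactive scenarios are never forbidden. Since $\eta R\ge 1$, the number of scenarios that are not forbidden is at least

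$$
M-\ell_0\ge(1-\theta)(1-\eta)R-1\ge R/\mu. \tag{7}
$$

**The procedure.** The retailer processes the blocks in order. It maintains a partial plan and a current scenario, its *guide*. The first guide is uniformly random. Let $g_j(\sigma)$ be $R$ times the unconditional probability that the guide is $\sigma$ at the start of block $j$. We shall prove that $g_j\le\mu$.

To *append* a shipment with range $(a,a']$ means to delete all units beyond $a$ from the partial plan and then add the shipment. If the range is empty, only the deletion takes place.

> **Step 1 (transfer).** Let $\phi$ be the total $g_j$-weight of the forbidden scenarios. Choose greedily numbers $\delta(\sigma)\in[0,\mu-g_j(\sigma)]$ with sum $\phi$, one for each scenario that is not forbidden. If the guide is forbidden, replace it by $\sigma$ with probability $\delta(\sigma)/\phi$, and append a direct shipment of $(Y_j,e_j(\sigma)]$ in period $t_j$.
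>
> **Step 2.** Let $\sigma$ be the current guide. If it is inactive, do nothing. Otherwise it has a rank $\ell$ with $\ell_0<\ell\le A$, and there are two cases.
>
> **(a) Some sample is active.** Scan the ranks in the cyclic order $\ell,\ell-1,\dots,1,A,A-1,\dots,\ell+1$, and select the first sample $\sigma'$ met. If $e_j(\sigma')>e_j(\sigma)$, append a direct shipment of $(e_j(\sigma),e_j(\sigma')]$ in period $t_j$, called a *top-up*. Then append the shipments of $\sigma'$ in block $j$, and make $\sigma'$ the guide.
>
> **(b) No sample is active.** Append a direct shipment of $(e_j(\sigma),Y_{j+1}]$ in period $t_j$, also called a *top-up*. Then append a direct shipment of $(Y_{j+1},e_{j+1}(\sigma)]$ in period $t_{j+1}$. The guide stays the same.

Let $g_j^+$ denote the weights after Step 1. The guide at that point is independent of the samples of block $j$.

**Lemma 4.** *The procedure is well defined and produces a valid plan. In every block $j$:*

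1. *$g_j\le\mu$ and $g_j^+\le\mu$. If $\sigma$ is inactive, then $g_{j+1}(\sigma)=g_j^+(\sigma)\ge g_j(\sigma)$.*
2. *A given scenario is selected in Step 2(a) with probability at most $\mu(1-Q(A/M))/R$.*
3. *Both before and after Step 1, if the guide is $\sigma$, then the partial plan covers exactly $(0,e_j(\sigma)]$ and uses no period after $t_j$. Each unit $x\in(Y_j,e_j(\sigma)]$ has holding cost at most $H_x(\sigma)$.*

*Proof.* We use induction on $j$. Initially $g_0=1\le\mu$ and the plan is empty.

The scenarios that are not forbidden have total weight $R-\phi$. By (7), their spare room $\sum(\mu-g_j(\sigma))$ is at least $R-(R-\phi)=\phi$. Hence the numbers $\delta(\sigma)$ exist. We have $g_j^+=g_j+\delta\le\mu$ on these scenarios, and $g_j^+=0$ on the forbidden ones.

For $1\le\ell,\ell'\le A$, let $w(\ell,\ell')$ be the probability that a scan starting from rank $\ell$ selects rank $\ell'$. The law of the samples is invariant under cyclic shifts of the ranks $1,\dots,A$. Thus $w(\ell,\ell')$ depends only on $\ell-\ell'$ modulo $A$. Every row of $w$ sums to $1-Q(A/M)$, so every column does too. Together with $g_j^+\le\mu$, this proves (2) of the lemma.

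An active member of $G$ remains the guide through case (b) with probability at most $\mu Q(A/M)/R$. Its new weight is therefore at most $\mu$. Active scenarios outside $G$ have new weight zero, and Step 2 does not change the weight of an inactive scenario. Hence $g_{j+1}\le\mu$.

Statement 3 is preserved by Step 1 because of (6). It is preserved by case (a) because the units beyond $Y_{j+1}$ are shipped exactly as in $\sigma'$. It is preserved by case (b) because of (6) for block $j+1$. For an inactive guide, $e_{j+1}(\sigma)=e_j(\sigma)$ and nothing changes.

Finally, every appended shipment is on time, and the warehouse orders in $t_1,\dots,t_m$. No non-empty direct shipment is added by Step 1 or as a top-up in block 0. Indeed, $e_0\equiv0$, so either all scenarios or none are active there, and case (b) cannot occur. No units are shipped in period $t_{m+1}$, because $e_{m+1}\equiv Y_{m+1}=D_T$. □

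### 3.4. Performance guarantees

We charge each shipment for its procurement cost at the moment it is appended. Later deletions can only lower that cost.

**Lemma 5.** *The expected procurement cost of the retailer is at most $\frac{\mu(1+\kappa)}{R}\sum_\sigma\sum_jP_j(\sigma)$.*

*Proof.* We first treat all shipments other than top-ups. Let $\sigma$ be active in block $j$. Let $j'$ be its next active block, or $j'=m$ if there is none. We charge to the pair $(\sigma,j)$ two kinds of events.

*(i) The guide is $\sigma$ at the end of block $j$.* This has probability $g_{j+1}(\sigma)/R$. We have then either copied the shipments of $\sigma$ in block $j$, or appended the second shipment of case (b). By (5), the cost is at most $P_j(\sigma)$.

*(ii) The guide is transferred to $\sigma$ in a block $l$ with $j<l\le j'$.* The range shipped is $(Y_l,e_l(\sigma)]$. Here $Y_l\ge Y_{j+1}>e_j(\sigma)$ and $e_l(\sigma)=e_{j+1}(\sigma)$, so (5) again bounds the cost by $P_j(\sigma)$.

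A transfer to $\sigma$ in or before its first active block ships nothing. Hence every non-empty shipment other than a top-up has been charged.

The probability of a transfer to $\sigma$ in block $l$ is the increase of its weight in Step 1, divided by $R$. Between blocks $j$ and $j'$, scenario $\sigma$ is inactive, so its weight changes only through these increases. In block $j'$, it either receives one more increase or is forbidden and receives no transfer. The weight never exceeds $\mu$. By telescoping, the probabilities of the events (i) and (ii) sum to at most $\mu/R$. These shipments therefore have expected cost at most $\frac\mu R\sum_\sigma\sum_jP_j(\sigma)$.

Now consider the top-up in block $j$. Let $\sigma_\ell$ be the scenario of rank $\ell\le A$, and set

$$
z_\ell=p\bigl(Y_{j+1}-e_j(\sigma_\ell)\bigr).
$$

The sequence $z_\ell$ is non-increasing, and $z_\ell\le P_j(\sigma_\ell)$ by (5). A guide of rank $\ell$ needs a top-up only if no sample has rank at most $\ell$, which has probability $Q(\ell/M)$. The top-up then costs at most $z_\ell$.

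Since $Q$ is decreasing and $\ell_0\ge\theta M$, the first condition in (2) gives, for $\ell_0<n\le A$,

$$
\sum_{\ell_0<\ell\le n}Q(\ell/M)\le M\int_\theta^{n/M}Q(u)\,du\le\kappa n .
$$

For $n\le\ell_0$ the sum is empty. A non-negative, non-increasing sequence is a non-negative combination of indicators of the sets $\{1,\dots,n\}$. Hence the expected cost of the top-up is at most

$$
\frac\mu R\sum_{\ell_0<\ell\le A}Q(\ell/M)\,z_\ell\le\frac{\mu\kappa}R\sum_{\ell\le A}z_\ell\le\frac{\mu\kappa}R\sum_\sigma P_j(\sigma).
$$

Summing over the blocks completes the proof. □

**Lemma 6.** *The expected holding cost of a unit $x$ is at most $\frac{\mu(1+\kappa)}R\sum_\sigma H_x(\sigma)$.*

*Proof.* Let $x$ be due in block $j$. The periods at which $x$ is shipped are final once this block has been processed. Put $E=\{\sigma:e_j(\sigma)\ge x\}$. This set contains all inactive scenarios. The members of $G\setminus E$ have ranks $1,\dots,a$ for some $a\le A$. In particular, $|E|\ge M-a$.

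If Step 2(a) selects a scenario $\sigma'\notin E$, then $x$ is shipped as in $\sigma'$. By Lemma 4, these outcomes contribute at most $\frac\mu R\sum_{\sigma'\notin E}H_x(\sigma')$ to the expectation.

Let $S$ be the complementary event. It occurs if the guide is inactive, if Step 2(a) selects one of the ranks $a+1,\dots,A$, or if case (b) occurs. Let $I$ be the number of inactive scenarios, and write $Q_A=Q(A/M)$ and $z^+=\max\{z,0\}$. Lemma 4 gives

$$
\begin{aligned}
\frac R\mu\Pr(S)&\le I+(A-a)(1-Q_A)+(A-\ell_0)^+Q_A\\
&\le I+(A-a)+(a-\ell_0)^+Q_A\\
&\le |E|+(a-\ell_0)^+Q(a/M)\\
&\le |E|+(M-a)\Bigl(\frac aM-\theta\Bigr)^+\Bigl(1-\frac{qa}M\Bigr)\;\le\;(1+\kappa)|E|.
\end{aligned}
$$

The last inequality uses the second condition in (2). If $E$ is empty, then $\Pr(S)=0$ and we are done.

Otherwise, let $h=h_x(t_j,t_j)$. By (6), $h\le H_x(\sigma)$ for every $\sigma\in E$. Suppose that $S$ occurs, and let $\sigma$ be the guide after Step 1.

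- If $\sigma\in E$, then Step 2 leaves $x$ in its shipment. By Lemma 4, its cost is at most $H_x(\sigma)$.
- If $\sigma\notin E$, then $x$ is in the top-up and costs $h$.

The contribution of $S$ is therefore at most

$$
h\Pr(S)+\frac\mu R\sum_{\sigma\in E}\bigl(H_x(\sigma)-h\bigr)\le\frac{\mu(1+\kappa)}R\sum_{\sigma\in E}H_x(\sigma).
$$

Adding the two contributions proves the lemma. □

**Theorem 1.** *Assume (A1), (A2) and fixed ordering costs at the warehouse. For every fixed admissible triple $(q,\theta,\kappa)$ and every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns a policy of cost at most*

$$
(1+\varepsilon)\min_\pi\Bigl\{(1+q)\,\mathcal K(\pi)+\frac{1+\kappa}{1-\theta}\,\mathcal C(\pi)\Bigr\}.
$$

*Proof.* By Lemmas 3, 5 and 6, the expected cost is at most

$$
\Bigl(\eta+\frac\lambda{1-\eta}\Bigr)\bar{\mathcal K}+\mu(1+\kappa)\,\bar{\mathcal C}=(1+O(\eta))\bigl(\lambda\bar{\mathcal K}+\rho\,\bar{\mathcal C}\bigr).
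$$

By (4), this is at most $(1+\varepsilon)V$ when $L$ is large enough. The randomness is removed in §3.5. □

Appendix B verifies the following parameter choices.

**Lemma 7.** *The triple $(5/8,\ 0.1547,\ 3/8)$ is admissible. So is $(q,\theta,1-q)$ whenever $0<q\le1/2$, $0\le\theta<1$ and $1-\theta\le\sqrt{1-q^2}$.*

The first triple gives $\lambda=1.625$ and $\rho=1.375/0.8453<1.6267$. Taking $\varepsilon=10^{-4}$ in Theorem 1 proves our main result.

**Theorem 2.** *Under (A1) and (A2), the OWMR problem with fixed, time-varying ordering costs at the warehouse has a deterministic polynomial-time 1.627-approximation algorithm.*

### 3.5. Derandomization and complexity

The proofs of Lemmas 3, 5 and 6 bound the expectation of an explicit upper bound $Z$ on the cost. It consists of:

- the cost of $t_1,\dots,t_m$ and of every drawn pattern;
- the procurement cost of every shipment when it is appended;
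- for each unit, the value $H_x(\sigma')$, $H_x(\sigma)$ or $h$ assigned to it in the proof of Lemma 6.

Each random term of $Z$ concerns one block. It depends either on the drawn patterns, or on one retailer's samples and its guides before and after Step 1. Since units are handled in ranges, these terms can be evaluated in polynomial time.

Compute all the weights $g_j$ and all the transfer probabilities in advance. The greedy choice in Step 1 uses only additions, subtractions and comparisons. Step 2 multiplies the common denominator of the weights by at most $M_j^2$ times a constant. All numbers thus have polynomial length.

With these probabilities fixed, each guide is a Markov chain on $R$ states. A backward recursion gives the expected future contribution of each retailer from each block and state. We then fix the random choices in chronological order, each time taking an outcome that does not increase the conditional expectation of $Z$. Every choice has polynomially many outcomes, so this takes polynomial time.

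The degree of the running time is $O(L^2)$. It is constant, but much too large for practical use.

## 4. Extension to concave holding costs at the warehouse

In (1), the warehouse holding cost is linear. Suppose instead that the warehouse pays $f^0(z)$ in every period that it ends with a total stock $z$. Let $f^0$ be integer-valued, computable in polynomial time, non-decreasing and concave, with $f^0(0)=0$. The cost no longer separates over the retailers. We restore separability by letting each schedule choose affine upper bounds on $f^0$.

Let $D$ be the total demand of all retailers. For $\alpha\ge0$, put

$$
c(\alpha)=\max_{1\le z\le D}\frac{(f^0(z)-\alpha)^+}{z}.
$$

The function $c$ is non-increasing and, by concavity, can be computed by bisection. We have $f^0(z)\le\alpha+c(\alpha)z$ for $0\le z\le D$.

A *tariff* is a sequence of $T$ non-negative numbers. In an *extended schedule*, every order carries a tariff. Period $t$ receives as its *intercept* $\alpha_t$ the entry number $t-r+1$ of the tariff of the last order $r\le t$. Before the first order, $\alpha_t=0$. The extended schedule costs $\mathcal K(W)+\sum_t\alpha_t$, and shipments are charged according to (1) with $c_t=c(\alpha_t)$. This *extended cost* is at least the true cost.

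**Lemma 8.** *For fixed $\eta$, one can construct a menu of polynomially many tariffs such that some optimal policy, equipped with tariffs from the menu, has extended cost at most $(1+\eta)(1+2\eta)$ times the optimum.*

The proof is in Appendix C.

**Theorem 3.** *Suppose that the warehouse has fixed ordering costs and a stationary concave holding cost as above. Suppose that the retailers satisfy (A1) and have non-decreasing level dependent holding costs. Then the OWMR problem has a deterministic polynomial-time 1.627-approximation algorithm.*

*Proof.* We run the algorithm of §3 on extended schedules with tariffs from the menu. A pattern on $J$ that is not crowded now also records the intercepts $(\alpha_t)_{t\in J}$. Such a pattern is determined by the last $\Gamma+1$ orders up to the end of $J$ and by their tariffs. The number of patterns thus remains polynomial, and we adjust $\Pi$ and $R$ accordingly.

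The dynamic program of Appendix A stores these tariffs in its state. The extended optimum is zero if the true optimum is zero, and is at least 1 otherwise. Lemmas 1 and 2 therefore remain valid.

Each drawn pattern pays for its intercepts as well as its orders. The cost of an extended schedule is a sum over the blocks, so Lemma 3 holds with $\bar{\mathcal K}$ including the intercepts.

Within each scenario, the costs (1) satisfy (A2). The cost $h_x(t,t)$ of a direct shipment does not depend on any tariff. Hence (5) and (6) hold, and so do Lemmas 4, 5 and 6, with each copied shipment priced as in its own scenario.

It remains to check that these charges cover the true warehouse holding cost. Only copied shipments wait at the warehouse, and they wait within their own block. Suppose that two patterns were drawn in the block of period $t$, with intercepts $\alpha_t$ and $\alpha'_t$. Let $z$ and $z'$ be the stocks held for shipments copied through the first and the second draw. By subadditivity,

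$$
f^0(z+z')\le\bigl(\alpha_t+c(\alpha_t)z\bigr)+\bigl(\alpha'_t+c(\alpha'_t)z'\bigr),
$$

and the right side is the amount charged. The case of one draw is immediate.

By Lemma 8, the guarantee is $(1+O(\eta))\max\{\lambda,\rho\}$. This is below 1.627 for the first triple of Lemma 7 and large $L$. □

## 5. Extension to quantity-dependent procurement costs at the warehouse

We return to holding costs satisfying (A2), and let the warehouse pay $p^0_t(z)$ for an order of $z>0$ units in period $t$. Following Gayon et al. (2017), this cost is *$\beta$-linearly sandwiched* if there are given constants $A_t,b\ge0$ with

$$
A_t+bz\le p^0_t(z)\le\beta(A_t+bz)\qquad\text{for all }t\text{ and all }z>0.
$$

**Theorem 4.** *Under (A1) and (A2), there is a deterministic polynomial-time algorithm with a constant guarantee smaller than 2 in each of the following cases:*

1. *The warehouse cost is $\beta$-linearly sandwiched for a fixed $\beta<2$.*
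2. *The warehouse has FTL costs $K_t+k\lceil z/B\rceil$, with $K_t\ge\gamma k$ for all $t$ and a fixed $\gamma>0$.*

*In the second case with $\gamma=1$, the guarantee is 1.79.*

*Proof.* Suppose that $\hat A_t$, $\hat b$ and $\xi$ satisfy, for all $t$ and all $z>0$,

$$
p_t^0(z)\le\hat A_t+\hat bz\qquad\text{and}\qquad\lambda\hat A_t+\hat bz\le\xi\,p_t^0(z). \tag{8}
$$

Apply Theorem 1 with fixed costs $\hat A_t$, after scaling all costs to integers. The warehouse orders $D$ units in total. By the first inequality in (8), the true cost of the output is at most $(1+\varepsilon)V+\hat bD$. Evaluating $V$ at an optimal policy and using the second inequality, we see that $V+\hat bD$ is at most $\max\{\xi,\rho\}$ times the optimum.

In the first case, (8) holds with $\hat A_t=\beta A_t$, $\hat b=\beta b$ and $\xi=\beta\lambda$.

In the second case, take $\hat A_t=K_t+k$, $\hat b=k/B$ and $\xi=\lambda+1/(1+\gamma)$. The first inequality in (8) is clear. For an order of $n\ge1$ trucks we have $\hat bz\le nk$, and $K_t\ge\gamma k$ gives

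$$
\xi(K_t+nk)-\lambda(K_t+k)-nk\ \ge\ k(n-1)\Bigl(\lambda-1+\frac1{1+\gamma}\Bigr)\ge0 .
$$

This proves the second inequality.

By Lemma 7, for $0<q\le1/2$ we can make $\rho$ arbitrarily close to $(2-q)/\sqrt{1-q^2}$. This number is smaller than 2 because $5q^2<4q$. In both cases, $\xi<2$ when $q$ is small enough.

For $\gamma=1$, take $q=0.288$. Then $\xi=1.788$ and $(2-q)/\sqrt{1-q^2}<1.788$. □

## 6. Capacitated W-retailers

We return to fixed ordering costs at the warehouse. A *$W$-retailer* is one whose costs $h_x(r,s)$ are non-increasing in $s$. For linear holding costs, this means that storage at the retailer is at least as expensive as at the warehouse.

Suppose that such a retailer can receive at most $C$ units per period and pays $K+k\lceil z/B\rceil$ for $0<z\le C$, where $B$ divides $C$. Fixed ordering costs are the case $k=0$, $B=C$. We show that the capacity can be absorbed into a subadditive cost.

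We first smooth the demands as in Bitran and Yanasse (1982) and Gayon et al. (2017). Let

$$
\tilde D_t=\max_{t\le t'\le T}\bigl(D_{t'}-(t'-t)C\bigr).
$$

Every feasible plan delivers at least $\tilde D_t$ units by period $t$. In particular, $\tilde D_0=0$ in a feasible instance. Moreover $\tilde D_{t-1}=\max\{D_{t-1},\tilde D_t-C\}$, so $0\le\tilde D_t-\tilde D_{t-1}\le C$.

The *relaxed retailer* has no capacity, cumulative demands $\tilde D_t$, and the same costs $h_x$. Its procurement cost is

$$
\tilde p(z)=K\lceil z/C\rceil+k\lceil z/B\rceil .
$$

It satisfies (A1) and (A2). Every feasible plan of the original retailer is a plan of the relaxed retailer, with the same cost.

**Lemma 9.** *A plan of the relaxed retailer can be turned, in polynomial time, into a feasible plan of the capacitated retailer with the same warehouse schedule and no larger cost.*

*Proof.* Process the periods $t=1,\dots,T$ in order. Merge the shipments of period $t$ into one, drawn from the last warehouse order. If it has $z>C$ units, postpone its last $z-C$ units to period $t+1$.

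At least $\tilde D_{t-1}+C\ge\tilde D_t$ units are still delivered by period $t$, so the postponed units are not late. For the same reason, there is no excess in period $T$.

Since $B$ divides $C$, we have $\tilde p(z)=\tilde p(C)+\tilde p(z-C)$. Splitting therefore costs nothing. Merging does not increase the cost, by (A1) and (A2), and postponing does not increase the holding cost of a $W$-retailer.

In the end, each period has at most one shipment, of at most $C$ units. On such shipments, $\tilde p$ is the original cost. □

Applying Theorem 2 to the relaxed instance, and then Lemma 9 to each capacitated retailer, gives the following result.

**Theorem 5.** *Assume (A1), (A2) and fixed ordering costs at the warehouse. Let any subset of the $W$-retailers have constant order capacities. Suppose that each of these retailers has a fixed ordering cost, or an FTL cost whose truck size divides its capacity. Then the OWMR problem has a deterministic polynomial-time 1.627-approximation algorithm.*

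Unlike the corresponding theorem of Gayon et al. (2017), this allows the warehouse ordering costs to vary with time.

## 7. Perspectives

We do not claim that 1.627 is the best possible guarantee. The transfers in Step 1 ignore the samples, and using that information might lower the ratio.

The factor 2 remains unimproved for FTL costs at the warehouse with no fixed part, and for general subadditive holding costs at the warehouse. Capacities at the warehouse or at $J$-retailers are also outside our results. Finally, it would be useful to obtain a guarantee below 2 for these models with a running time close to that of Gayon et al. (2017).

---

## Appendix A: Proof of Lemma 1, §3.1

The inner product $\langle v,\Delta\rangle$ is a sum of $N+1$ *prices*, one for each schedule. Let $\omega_J(W)$ be the pattern of $W$ on $J$. The price of $W^i$, for $i\ge1$, is $\sum_Jv(i,J,\omega_J(W^i))$. The price of $W^0$ is $-\sum_i\sum_Jv(i,J,\omega_J(W^0))$. These are integers of absolute value at most $NRT^2$.

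**Rounding the costs.** Either $V=0$ or $V\ge1$. We try all powers of two $U\ge1$ up to twice the value of some feasible policy, including at least $U=1$, and keep the best scenario found. Consider a run with $V\le U\le2V$, or any run if $V=0$.

Round every weighted warehouse cost of a period, and every weighted shipment cost, up to a multiple of $\eta U/(2(N+1)T)$. A policy attaining $V$ has, after merging, at most $(N+1)T$ such terms. Its rounded value is therefore at most $(1+\eta)V\le2U$, and its total price is zero. It suffices to minimize the rounded value among scenarios of total price at most zero. Only $O(NT/\eta)$ budget levels need to be considered.

**One retailer.** The state after period $t$ consists of:

- the last $\Gamma+1$ elements of $W^i\cap[1,t]$, or all of them if there are fewer;
- the total price of the intervals that end by period $t$;
- a budget for the rounded cost of the shipments so far.

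The first component determines the pattern on every interval that ends in period $t$. For each state, we store the largest number $a\ge D_t$ of units that can have been delivered by period $t$ within the budget, if there is such a number.

Keeping only the largest number loses nothing. If the beginning of a plan is replaced by one that delivers more units, the later shipments can be shortened or dropped. They remain valid, and their rounded costs do not increase.

A transition decides whether $t+1\in W^i$ and allots a budget to a shipment in period $t+1$, drawn from the last order of $W^i$. The largest shipment within this budget is found by bisection. There are polynomially many states and transitions. For every price, we thus obtain the least rounded cost of a schedule and a plan for retailer $i$.

**Combining the locations.** The same recursion, without shipments and with the costs of the orders, handles $W^0$. A knapsack recursion on the total price then selects one solution per location. It minimizes the rounded value subject to a total price of at most zero. The true value of the resulting scenario is at most its rounded value, hence at most $(1+\eta)V$. □

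## Appendix B: Proof of Lemma 7, §3.4

Let $\Phi(c)=\int_0^cQ(u)\,du=c-\frac{1+q}2c^2+\frac q3c^3$. The first condition in (2) reads $\Phi(c)-\kappa c\le\Phi(\theta)$.

Take $q=5/8$, $\kappa=3/8$ and $\theta=0.1547$. The function $\Phi(c)-\kappa c$ is concave on $[0,1]$. Its derivative vanishes when $c^2-2.6c+1=0$, that is, at $c^*=1.3-\sqrt{0.69}=0.46933\ldots$ We have

$$
\Phi(c^*)-\kappa c^*=0.13589\ldots<0.136<0.13602\ldots=\Phi(\theta).
$$

For the second condition,

$$
(c-\theta)(1-qc)\le\frac{(1-q\theta)^2}{4q}<0.33<\kappa .
$$

Now let $0<q\le1/2$, $\kappa=1-q$ and $(1-\theta)^2\le1-q^2$. Since $Q(u)\le1-u$,

$$
\int_\theta^cQ(u)\,du-\kappa c\le qc-\frac{c^2}2-\theta+\frac{\theta^2}2\le\frac{q^2-1+(1-\theta)^2}2\le0 .
$$

Moreover $(c-\theta)(1-qc)\le c(1-qc)\le1-q$, because $c(1-qc)$ is non-decreasing on $[0,1]$. □

## Appendix C: Proof of Lemma 8, §4

Group the indices $n\in\{1,\dots,T\}$ into classes according to $\lfloor\log_{1+\eta}n\rfloor$. The menu contains the zero sequence and all non-increasing sequences with the following properties:

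- They are constant on each class, and their entries are integer powers of $1+\eta$.
- The first entry lies in $[1,(1+\eta)f^0(D)]$.
- Every entry is at least $\eta/((1+\eta)T)$ times the first.

Once the first entry is chosen, there are $O(\eta^{-1}\log(T/\eta))$ classes and possible values. The number of non-increasing sequences is then $2^{O(\eta^{-1}\log(T/\eta))}$. The menu therefore has polynomial size.

Define $\alpha(0)=0$ and, for $z\ge1$,

$$
\alpha(z)=f^0(z)-z\bigl(f^0(z)-f^0(z-1)\bigr).
$$

By concavity, the numbers $\alpha(z)$ are non-negative, non-decreasing integers, and $\alpha(z)+c(\alpha(z))z=f^0(z)$.

Take an optimal policy in which every shipment is drawn from the last warehouse order. If $z_t$ is its warehouse stock, the intercepts $\alpha(z_t)$ reproduce its cost exactly. Between two orders, the stock does not increase. Each order thus carries a non-increasing sequence of intercepts, which we pad with zeros to length $T$.

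If this sequence is zero, it is in the menu. Otherwise we raise it in three steps.

1. Replace each entry by the first entry of its class. For every threshold, the number of entries above it grows by a factor of at most $1+\eta$. Hence so does the sum.
2. Raise each entry to at least $\eta/T$ times the first entry. This adds at most $\eta$ times the original sum.
3. Round each entry up to a power of $1+\eta$.

The result is in the menu, and its sum is at most $(1+\eta)(1+2\eta)$ times the original sum. No intercept has decreased, so no slope $c(\alpha_t)$ has increased. □
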